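# Identifying the Predictable Drift beyond Its Markovian Projection: Non-Linear Diffusions with Memory and a Hidden Common Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal laws of a semimartingale $X=X_0+M+A$ determine, in general, no more than a Markovian projection of its predictable part $A$. We show that an *unobserved* factor common to the population can remove this limit. Let $M$ be Brownian with constant non-degenerate covariance. Let the drift be the sum of a Lipschitz field $\phi(X_t)$, the factor, and a random memory term which is Lipschitz in the time integral of the individual's path. This term covers fixed effects and private hidden states of any dimension fed linearly by $X$. Every component is unknown, and the law of the factor is only required to have full support.

On the line, if $\phi'$ is neither constant nor periodic, the law of the continuously observed flow of marginals determines, within this class, the joint law of the entire paths of $X$ and $A$. It also separates the factor from the memory, up to a deterministic function of time. The same holds in $\mathbb R^n$ under a bracket condition, which a linear field plus a generic integrable one satisfies. For a class of stationary dissipative models with an ergodic factor of conditional full support, one realisation of the flow suffices.

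A second theorem identifies any bounded predictable functional added to a symmetric linear drift, given a fixed initial state, a strong solution and no private variable. Examples show that the first theorem fails for affine $\phi$, and for memory fed non-linearly by $X$. We prove identification and claim no rates.

---

The predictable part of a special semimartingale may depend on the whole past of the process and on variables which are never observed. Repeated cross-sections record only the law of $X_t$ at each date. Whether they can nevertheless reveal $A$ matters wherever individuals cannot be followed, as in household surveys, insurance books and single-cell experiments.

The usual answer is negative. The marginals are reproduced by an equation whose drift is the conditional mean of the true drift given $X_t$ (Gyöngy, 1986; Brunick and Shreve, 2013), and this remains so conditionally on a common noise (Lacker et al., 2023). Mareček et al. (2026) accordingly take a projection of $A$ as their estimand. Their main model adds to an affine drift the output of a hidden system shared by the population.

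They meet two obstacles. The past of an individual is unobserved, and they regard its coefficients as unidentified. Moreover, a pole of the hidden system can be exchanged with the pole of the individual dynamics without changing any cross-sectional mean (their Remark 2.2). The second obstacle is general: a slow movement of the population may come from the persistence of the factor or from the memory of each individual.

Our principal result, Theorem 3.1, removes both obstacles for the class described in the abstract. It requires a factor of full support and a non-linearity condition on $\phi$ (Definition 2.2). Cross-sections then determine everything that a panel would determine. They also determine the law of the drift which an individual would experience if forced along any prescribed path. The initial law is arbitrary, subject to a second moment, and may be correlated with the private variables.

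The proof shows that two models which respond alike to common shocks must respond alike to every feedback control, up to a common correction of the drift. A small, distant subpopulation then shows that the correction does not depend on the control. Finally, a bistable feedback stores the history of an individual in its current position.

**Related work.** Identifiability results in trajectory inference concern chiefly Markovian dynamics. They treat gradient drifts (Lavenant et al., 2024; Guan et al., 2026b), linear drifts (Guan et al., 2026a), and autonomous equations under a rank condition (Nguyen and Malysheva, 2026) or from a generic initial density (Yu and Li, 2026). With latent states, Zeng et al. (2016) assume known dynamics, and Gu et al. (2025) assume a dynamics prior and an observability condition. Wang et al. (2026) select among compatible hidden-state models by a modelling prior.

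In econometrics, the pseudo-panels of Deaton (1985) and Moffitt (1993) are parametric. So is the model of Storesletten et al. (2004), who learn individual persistence from the differing aggregate histories of cohorts, an idea close in spirit to ours.

We borrow averaging by vibration (Meerkov, 1980), the production of brackets by oscillation (Kurzweil and Jarník, 1987), and the passage from forced to free trajectories (Robins, 1986). Brackets have been used to control and observe ensembles with known dynamics and known inputs (Agrachev et al., 2016; Chen, 2019). Here neither is known.

## 1 Setting

Write $\mathcal C=C([0,T];\mathbb R^n)$, with the uniform norm, and $\mathcal C_0$ for the paths null at zero. An individual follows

$$X_t=X_0+\int_0^t b_s(X,\theta)\,ds+H_t+\sigma W_t. \tag{1}$$

The *private variable* $\theta$ takes values in a Polish space, $W$ is a Brownian motion, and the *common factor* $H$ is a random element of $\mathcal C_0$. The objects $(X_0,\theta)$, $W$ and $H$ are independent. The matrix $\sigma$ is constant and invertible, and $a=\sigma\sigma^\top$. We put $A=X-X_0-\sigma W$. When $H$ has finite variation, $A$ is the predictable part of $X$ in the filtration generated by $X_0,\theta,H,W$.

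A large population sharing one path of $H$ reveals the *flow*

$$\mu_t=\operatorname{Law}(X_t\mid H),\qquad 0\le t\le T,$$

and independent cohorts reveal the law of this random flow. Two models are *equivalent* if their flows have the same law. Tildes mark the second model. One ambiguity is unavoidable. For deterministic $g$, the pair $(b-g,\,H+\int g)$ gives the same $X$ and $A$ as $(b,H)$.

**Assumption 1.1 (Excitation).** The law of $H$ has full support in $\mathcal C_0$.

On the line this holds for $H=\int c^\top Z\,dt$, where $Z$ is a linear system driven by white noise and the transfer function is non-zero (see Cherny, 2008). This is the continuous-time form of the factor of Mareček et al. (2026). No such structure is used below.

## 2 Two models for the predictable drift

### 2.1 Latent Setting: a drift driven by a private hidden state

In the *Latent Setting*,

$$b_t(x,\theta)=\phi(x_t)+\Psi_t(x,\theta),\qquad x\in\mathcal C, \tag{2}$$

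and the following assumption holds.

**Assumption 2.1 (Memory).** The field $\phi$ is Lipschitz. The functional $\Psi$ is Borel and càdlàg in $t$, and $\mathbb E[|X_0|^2+\sup_t|\Psi_t(0,\theta)|^2]<\infty$. For some constant $L$,

$$|\Psi_t(x,\theta)-\Psi_t(x',\theta)|\le L\sup_{s\le t}\Big|\int_0^s(x_r-x'_r)\,dr\Big|. \tag{3}$$

The leading example is

$$\Psi_t=c_t(S_t,\theta),\qquad S_t=N_t+\int_0^t\big(F_s(S_s,\theta)+Bx_s\big)\,ds,$$

where $c$ and $F$ are uniformly Lipschitz in $S$, and the càdlàg noise $N$ is part of $\theta$. Gronwall's lemma gives (3). The dimension of $S$, its dynamics and the law of its noise are all unknown.

We call $(X_0,(b_t(x,\theta))_{t<T})$ the *potential drift along* the deterministic path $x$. It is the initial state together with the drift of an individual forced along $x$. Its law means its finite-dimensional distributions.

**Definition 2.2 (Generating fields).** Let $\mathfrak g(\phi)$ be the smallest linear space of Lipschitz vector fields with the following properties.

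1. It contains the constants and the second differences $\phi(\cdot+z+y)-2\phi(\cdot+z)+\phi(\cdot+z-y)$, for $y,z\in\mathbb R^n$.
2. It is closed under pointwise limits of sequences with bounded Lipschitz constants.
3. It contains $[w_1,w_2]=(\nabla w_2)w_1-(\nabla w_1)w_2$ whenever it contains $w_1,w_2\in C_b^\infty$.

We call $\phi$ *generating* if $\mathfrak g(\phi)$ contains every Lipschitz field.

**Proposition 2.3 (Which fields are generating).**

*(i) For $n=1$, a Lipschitz $\phi$ is generating if and only if $\phi'$ is neither constant nor periodic.*

*(ii) For any $n$, let $\phi(x)=\beta x+\psi(x)$, with $\beta$ a matrix and $\psi$ Lipschitz and integrable. Then $\phi$ is generating whenever $\psi$ is a non-zero gradient. It is also generating for all $\psi$ in a set which is open and dense for the norm $\|\psi\|_{L^1}+\operatorname{Lip}\psi$.*

The proof is in Appendix D. Thus $-x+\varepsilon\tanh x$ is generating for every $\varepsilon\ne0$.

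### 2.2 Functional Setting: a drift which is a functional of the path

In the *Functional Setting* there is no private variable, $X_0=0$, and

$$b_t(x)=\beta x_t+\psi_t(x),\qquad H=\int h\,dt .$$

Here $\beta$ is a symmetric matrix, $\psi$ is any bounded predictable functional, and $h$ is a random element of $L^2([0,T];\mathbb R^n)$. Given $h$, the law $P_h$ of $X$ is the unique weak solution provided by Girsanov's theorem. Neither continuity nor non-linearity is asked of $\psi$.

## 3 Identification of the predictable drift

### 3.1 The identified set in the Latent Setting

**Theorem 3.1 (Identification).** *Consider two models of the Latent Setting. Suppose that the first satisfies Assumption 1.1 and that its field $\phi$ is generating. Then the following statements are equivalent.*

*(i) The flows $\mu$ and $\tilde\mu$ have the same law.*

*(ii) We have $a=\tilde a$, and there is a deterministic càdlàg function $g$ such that $\tilde H\overset d=H+\int g$ and, for every $x\in\mathcal C$,*

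$$\big(X_0,(b_t(x,\theta))_{t<T}\big)\overset d=\big(\tilde X_0,(\tilde b_t(x,\tilde\theta)+g_t)_{t<T}\big).$$

*(iii) The processes $(\mu,X,A)$ and $(\tilde\mu,\tilde X,\tilde A)$ have the same law.*

Neither excitation nor non-linearity is required of the second model. The theorem is consistent with conditional mimicking, because the projected drift $\mathbb E[b_t\mid X_t,H]$ is in general not additive in the factor.

**Corollary 3.2 (The allocation of poles is identified).** *Under the hypotheses of Theorem 3.1, suppose the models equivalent. Then $\phi-\tilde\phi$ is constant. Suppose moreover that both memories have the form*

$$\Psi_t(x,\theta)=\Psi_t(0,\theta)+\int_0^tCe^{F(t-s)}Bx_s\,ds,$$

*with deterministic matrices. Then they have the same transfer function $C(\zeta I-F)^{-1}B$.*

*Proof.* By (ii), $\mathbb Eb_t(x,\theta)-\mathbb E\tilde b_t(x,\tilde\theta)$ does not depend on $x$. A bounded change of $x$ on a shrinking neighbourhood of $t$ moves $x_t$ at will and, by (3), leaves the memories unchanged in the limit. Hence $\phi-\tilde\phi$ is constant. The impulse responses therefore agree on $[0,T)$, and they are analytic. ∎

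### 3.2 Identification from a single flow

A long record can replace the independent cohorts. By a *stationary model* we mean

$$dX_t=\big(\phi(X_t)+c(S_t,\theta_t)+h_t\big)dt+\sigma\,dW_t,\qquad S_t=\int_{-\infty}^te^{F(t-s)}BX_s\,ds,\qquad t\in\mathbb R,$$

under the following hypotheses.

- The processes $\theta$, $h$ and $W$ are independent.
- The factor $h$ is continuous, stationary, ergodic and square-integrable.
- The process $\theta$ is stationary and càdlàg. It need not be ergodic, so fixed effects are allowed.
- The map $c$ is continuous and $\ell$-Lipschitz in $S$, and $\mathbb E\sup_{t\in[0,1]}|c(0,\theta_t)|^2<\infty$.
- The matrix $F$ is Hurwitz, $\phi$ is Lipschitz, and for some $\gamma$ and all $x,x'$,

$$(\phi(x)-\phi(x'))\cdot(x-x')\le-\gamma|x-x'|^2,\qquad \gamma>\ell\int_0^\infty\|e^{Fs}B\|\,ds. \tag{4}$$

We take the unique $L^2$-bounded solution, and put $\mu_t=\operatorname{Law}(X_t\mid h)$.

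**Theorem 3.3 (One flow).** *Consider two stationary models. In the first, let $\phi$ be generating. Suppose also that for every $T$ the conditional law of $(\int_0^th)_{0\le t\le T}$ given $(h_s)_{s\le0}$ almost surely has full support in $\mathcal C_0$. Then either $(\mu,X,A)\overset d=(\tilde\mu,\tilde X,\tilde A)$, or the laws of $(\mu_t)_{t\ge0}$ and $(\tilde\mu_t)_{t\ge0}$ are mutually singular.*

### 3.3 The identified set in the Functional Setting

**Theorem 3.4 (Bounded predictable functionals).** *Consider two equivalent models of the Functional Setting. In the first, let the law of $h$ have full support in $L^2$, and let the equation with $h=0$ have a strong solution. Then $a=\tilde a$ and $\beta=\tilde\beta$, and for some deterministic $g\in L^2$,*

$$\psi=\tilde\psi+g\quad dt\otimes P_0\text{-a.e.},\qquad \tilde h\overset d=h+g .$$

*In particular $(\mu,X,A)\overset d=(\tilde\mu,\tilde X,\tilde A)$.*

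Theorems 3.3 and 3.4 are proved in Appendix E.

## 4 From common shocks to feedback

We reduce Theorem 3.1 to four statements. The controls below are a device of the proof, and no experiment is performed. We suppress $\theta$, and increase $L\ge1$ so that both drifts satisfy

$$|b_t(x)-b_t(x')|\le L\Big(|x_t-x_t'|+\int_0^t|x_s-x'_s|\,ds\Big). \tag{5}$$

Let $\mathcal U$ consist of the Borel maps $(t,x)\mapsto u_t(x)\in\mathbb R^n$ with $\|u\|:=\sup_t(|u_t(0)|+\operatorname{Lip}u_t)<\infty$. Let $X^u$ solve (1) with $H_t$ replaced by $\int_0^tu_s(X_s)\,ds$, and define $\tilde X^u$ likewise.

Since the factor is hidden, the second model may use a different path of it. Define the *correction* $g(u)$ as the bounded solution of

$$g_t=\mathbb E\big[b_t(X^u)-\tilde b_t(\tilde X^{u+g})\big]. \tag{6}$$

Replacing $g$ by $g'$ changes the right side by at most $C\int_0^t|g-g'|$. Picard iteration therefore gives a unique solution. It is càdlàg, and $g_t(u)$ depends only on $u$ up to time $t$. Put $Y^u=\tilde X^{u+g(u)}$, and call $u$ *matched* if $X_t^u\overset d=Y_t^u$ for every $t$.

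**Proposition 4.1 (Shocks reproduce feedback).** *Under the hypotheses of Theorem 3.1 and its statement (i), every $u\in\mathcal U$ is matched.*

**Proposition 4.2 (The correction does not depend on the control).** *If every $u\in\mathcal U$ is matched, then $a=\tilde a$, and $g(u)=g(0)$ a.e. for every $u$.*

**Proposition 4.3 (Feedback reads the memory).** *If $a=\tilde a$ and $X_T^u\overset d=\tilde X_T^u$ for every $u\in\mathcal U$, then the potential drifts of the two models have the same law along every path.*

**Lemma 4.4 (From forced to free paths).** *For each $w\in\mathcal C_0$, the laws of the potential drifts determine the law of the solution of $z_t=X_0+\int_0^tb_s(z)\,ds+w_t$.*

The proofs are in Appendices A–C. Proposition 4.2 is the step which separates the factor from the memory.

*Proof of Theorem 3.1.* Assume (i). By Propositions 4.1 and 4.2, $a=\tilde a$ and one function $g=g(0)$ serves for all controls. Replace $(\tilde b,\tilde H)$ by $(\tilde b+g,\tilde H-\int g)$. Proposition 4.3 then equates the laws of the potential drifts. By Lemma 4.4, the two models have the same continuous map $H\mapsto\mu^H$ from factor paths to flows.

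This map is injective. Indeed, if $\mu^H=\mu^{H'}$, taking means in (1) gives

$$|H_t-H'_t|\le C\int_0^t\sup_{r\le s}|H_r-H'_r|\,ds,$$

so $H=H'$. The inverse is Borel by the Lusin–Souslin theorem. The two factors therefore have the same law, which proves (ii).

Assume (ii), and make the same replacement. By Lemma 4.4, $(H,\sigma W,X)$ has the same law in both models, and $\mu$ and $A$ are the same functions of it. This gives (iii), which contains (i). ∎

## 5 The limits of identification

Excitation cannot be dropped. If $H=0$ and a Markov diffusion starts in equilibrium, doubling $\phi$ and $a$ leaves every marginal unchanged.

For affine $\phi$, even the factor may be unidentified. Take $n=1$, $\phi(x)=-\beta x$, $\Psi=0$, $a=2\beta$ and $X_0\sim N(0,1)$. Let $H=m+\beta\int m$, where $m$ has full support in $\mathcal C_0$. Then $\mu_t=N(m_t,1)$ for every $\beta>0$.

The next example shows that the integral in (3) cannot be moved outside the modulus. It also shows that every affine $\phi$ on the line admits an unidentified memory.

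**Proposition 5.1.** *Let $n=1$ and $T=2$, and let $\phi\in C^2$ have bounded first and second derivatives. For every $\sigma$ and $H$ there are two equivalent models of the form (2), with these $\phi,\sigma,H$, in which $X$ has different laws. Their memories are bounded and satisfy $|\Psi_t(x)-\Psi_t(x')|\le L\int_0^t|x-x'|$. If $\phi$ is affine, they do not depend on $x$.*

*Proof.* Let $X_0=\theta$ be a fair sign. On $[0,1]$ solve

$$\dot r_t=r_t\int_0^1\phi'\big(x_t-s(1-t)^2r_t\big)\,ds,\qquad r_0=\theta .$$

Put $\Psi_t=-2(1-t)r_t$ for $t<1$. For $t\ge1$ put $\Psi_t=\theta$ in one model and $\Psi_t=-\theta$ in the other. The stated bounds follow from Gronwall's lemma.

On $[0,1]$ the process $Z_t=X_t-(1-t)^2r_t$ solves $dZ=\phi(Z)\,dt+dH+\sigma\,dW$ with $Z_0=0$. Hence $X_1=Z_1$ is a function of $(H,W)$ alone, and the two flows agree by the symmetry of $\theta$. By comparison, $\mathbb E[X_0X_2]$ is positive in the first model and negative in the second. ∎

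Theorem 3.1 allows private variables, and Theorem 3.4 allows a non-linear reading of the path. Proposition 5.1 shows that the two together can defeat identification.

## 6 Conclusion

In the Latent Setting, with a generating field and a hidden factor of full support, cross-sections identify the path law and the predictable part of an individual, and they separate its memory from the factor. The affine model, in which poles can be exchanged, is exceptional.

The proof uses analytic continuation and Gaussian deconvolution, so it gives no useful modulus of continuity. Rates of estimation remain open. So do observation at a fixed mesh, state-dependent volatility, a factor of rank below $n$, and the case of a non-constant periodic $\phi'$.

## References

Agrachev, A., Baryshnikov, Y. and Sarychev, A. (2016). Ensemble controllability by Lie algebraic methods. *ESAIM Control Optim. Calc. Var.* 22.

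Brunick, G. and Shreve, S. (2013). Mimicking an Itô process by a solution of a stochastic differential equation. *Ann. Appl. Probab.* 23.

Chen, X. (2019). Structure theory for ensemble controllability, observability, and duality. *Math. Control Signals Systems* 31. arXiv:1804.10882.

Cherny, A. (2008). Brownian moving averages have conditional full support. *Ann. Appl. Probab.* 18.

Deaton, A. (1985). Panel data from time series of cross-sections. *J. Econometrics* 30.

Gu, A., Chien, E. and Greenewald, K. (2025). Partially observed trajectory inference using optimal transport and a dynamics prior. *ICLR*. arXiv:2406.07475.

Guan, V., Janssen, J., Rahmani, H., Warren, A., Zhang, S., Robeva, E. and Schiebinger, G. (2026a). Identifying drift, diffusion, and causal structure from temporal snapshots. *J. Mach. Learn. Res.* 27. arXiv:2410.22729.

Guan, V., Janssen, J., Lanzetti, N., Terpin, A., Schiebinger, G. and Robeva, E. (2026b). Gradient-flow SDEs have unique transient population dynamics. *AISTATS*. arXiv:2505.21770.

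Gyöngy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields* 71.

Kurzweil, J. and Jarník, J. (1987). Limit processes in ordinary differential equations. *Z. Angew. Math. Phys.* 38.

Lacker, D., Shkolnikov, M. and Zhang, J. (2023). Superposition and mimicking theorems for conditional McKean–Vlasov equations. *J. Eur. Math. Soc.* 25.

Lavenant, H., Zhang, S., Kim, Y.-H. and Schiebinger, G. (2024). Toward a mathematical theory of trajectory inference. *Ann. Appl. Probab.* 34.

Mareček, J., Biffis, E., Langbridge, A. and Shorten, R. (2026). Identifying the predictable drift of a semimartingale from marginal laws. arXiv:2609.33372.

Meerkov, S. M. (1980). Principle of vibrational control: theory and applications. *IEEE Trans. Automat. Control* 25.

Moffitt, R. (1993). Identification and estimation of dynamic models with a time series of repeated cross-sections. *J. Econometrics* 59.

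Nguyen, N. D. and Malysheva, V. (2026). Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7.

Rudin, W. (1991). *Functional Analysis*, 2nd ed. McGraw-Hill.

Storesletten, K., Telmer, C. and Yaron, A. (2004). Cyclical dynamics in idiosyncratic labor market risk. *J. Polit. Econ.* 112.

Wang, Q., George, U. and Jacobs, G. (2026). Learning hidden-state dynamics from unpaired snapshots with lift-project SDEs. arXiv:2611.00742.

Yu, P. and Li, Q. (2026). On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814.

Zeng, S., Waldherr, S., Ebenbauer, C. and Allgöwer, F. (2016). Ensemble observability of linear systems. *IEEE Trans. Automat. Control* 61.

## Appendix A. Proofs: from shocks to feedback

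Place the two models independently on one probability space, and put

$$\Xi=1+|X_0|+|\tilde X_0|+\sup_t\big(|b_t(0)|+|\tilde b_t(0)|+|W_t|+|\tilde W_t|\big)\in L^2 .$$

Constants $C$ are deterministic and do not depend on the parameters sent to a limit. Gronwall's lemma, applied first to expected running suprema and then pathwise, gives

$$\sup_t|g_t(u)|\le C,\qquad \sup_t\big(|X^u_t|+|Y^u_t|\big)\le C\,\Xi . \tag{7}$$

The constant is uniform over controls with bounded $\|u\|$. It remains so if one adds functions of time whose primitives are uniformly bounded.

If $u$ is matched and $f\in C^2_b$, then for every $t<T$,

$$\mathbb E\Big[\nabla f(X^u_t)\cdot b_t(X^u)+\tfrac12(a-\tilde a):\nabla^2f(X_t^u)\Big]=\mathbb E\Big[\nabla f(Y^u_t)\cdot\big(\tilde b_t(Y^u)+g_t(u)\big)\Big]. \tag{8}$$

Indeed, Itô's formula gives the integrated identity. The terms in $u$ cancel, and the remaining integrands are right-continuous.

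Write $e_\omega(x)=e^{i\omega\cdot x}$. The *spectrum* of $w\in L^\infty$ is the support of its Fourier transform. We use the following form of Wiener's theorem (Rudin, 1991, Theorem 9.3).

**(W)** *If $w\in L^\infty$, $k\in L^1$ and $\int w(x+y)k(x)\,dx=0$ for all $y$, then $\int e_\omega k=0$ for every $\omega$ in the spectrum of $w$.*

**Lemma A.1 (Stability).** *Let $X_0\overset d=\tilde X_0$ and $u\in\mathcal U$. Let $Z^j,\tilde Z^j$ be continuous processes with integrable suprema such that $Z_t^j\overset d=\tilde Z_t^j$ for all $t$. Suppose that, for deterministic continuous functions $G^j$,*

$$Z^j_t=X_0+\int_0^t\big(b_s(Z^j)+u_s(Z^j_s)\big)ds+\sigma W_t+\varrho^j_t,$$

$$\tilde Z^j_t=\tilde X_0+\int_0^t\big(\tilde b_s(\tilde Z^j)+u_s(\tilde Z^j_s)\big)ds+G^j_t+\tilde\sigma\tilde W_t+\tilde\varrho^j_t,$$

*where $\varepsilon_j=\sup_t\mathbb E(|\varrho^j_t|+|\tilde\varrho^j_t|)\to0$. Then $u$ is matched, and $G^j\to\int g(u)$ uniformly.*

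*Proof.* Put $d_t=\mathbb E|Z^j_t-X^u_t|+\mathbb E|\tilde Z^j_t-Y^u_t|$. Take expectations in the two equations and subtract. The left sides, the initial values and the terms in $u$ cancel. With (5) and (6) this gives

$$\Big|G^j_t-\int_0^tg_s(u)\,ds\Big|\le\varepsilon_j+C\int_0^td_s\,ds .$$

The equations then give $d_t\le2\varepsilon_j+C\int_0^td_s\,ds$, so $\sup_td_t\le C\varepsilon_j$. Both claims follow. ∎

Dominated convergence and (7) give a first consequence.

**(Closure)** *Let $u^j$ be matched, with $\sup_j\|u^j\|<\infty$, and let $u\in\mathcal U$. If $u_t^j(x)\to u_t(x)$ for a.e. $t$ and all $x$, then $u$ is matched and $\int g(u^j)\to\int g(u)$.*

For the rest of this appendix we assume the hypotheses of Proposition 4.1.

**Lemma A.2.** *Every bounded function of time $h$ is matched, and $\delta=\phi-\tilde\phi$ is affine.*

*Proof.* The law of $\tilde H$ is carried by a $\sigma$-compact set. The image of this set under the continuous map $\tilde H\mapsto\tilde\mu^{\tilde H}$ is Borel and carries the common law of the flows. Thus for almost every $H$, and so for a dense set of $H$, we have $\mu^H=\tilde\mu^{\tilde H}$ for some $\tilde H$. Choose such pairs with $H^j\to\int h$. Lemma A.1 applies with $\varrho^j=H^j-\int h$, $G^j=\tilde H^j-\int h$ and $\tilde\varrho^j=0$, and proves the first claim.

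Fix $t\in(0,T)$ and $y\in\mathbb R^n$, and take $h=\tau^{-1}y\mathbf 1_{[t-\tau,t]}$. The solutions agree with those for the zero control up to time $t-\tau$. By (7) and (3),

$$X^h_t=X^0_t+y+O(\tau\Xi),\qquad \Psi_t(X^h)=\Psi_t(X^0)+O(\tau\Xi),$$

and likewise for $Y^h$. Apply (8) to $f(\cdot-y)$, substitute (6) for $g_t(h)$, and let $\tau\to0$. The memory and diffusion terms have limits which do not involve $y$. Therefore

$$\mathbb E\Big[\big(\nabla f(X^0_t)-\mathbb E\nabla f(X^0_t)\big)\cdot\delta(X^0_t+y)\Big]\quad\text{does not depend on }y .$$

By Girsanov's theorem $X_t^0$ has a density $\rho$. Write $\varphi$ for its characteristic function. Fix $z$, and let $w=\delta(\cdot+z)-\delta$, which is bounded. Taking $f=e_\xi$ gives

$$\int\xi\cdot w(x+y)\,\big(e_\xi(x)-\varphi(\xi)\big)\rho(x)\,dx=0\qquad\text{for all }y .$$

By (W), every $\omega$ in the spectrum of $\xi\cdot w$ satisfies $\varphi(\xi+\omega)=\varphi(\xi)\varphi(\omega)$. For $\omega\ne0$ this equality fails at $\xi=-\omega$, because $|\varphi(\omega)|<1$. It then fails for all nearby $\xi$, and these span $\mathbb R^n$.

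The spectrum of $w$ is thus contained in $\{0\}$. So $w$ is a bounded polynomial, hence constant. As $z$ is arbitrary, $\delta$ is affine. ∎

For a centred, finitely supported probability measure $\pi$, put $\phi^\pi=\int\phi(\cdot+y)\,\pi(dy)$. By Lemma A.2, $\phi^\pi-\phi=\tilde\phi^\pi-\tilde\phi$.

**Lemma A.3 (Vibration).** *If $t\mapsto(h_t,\pi_t)$ is a step function, then $u_t=h_t+\phi^{\pi_t}-\phi$ is matched.*

*Proof.* By cycling rapidly through the atoms of $\pi_t$, choose uniformly bounded Lipschitz paths $v^j\in\mathcal C_0$ such that, for every continuous $F$,

$$\int_0^tF(s,v^j_s)\,ds\to\int_0^t\!\!\int F(s,y)\,\pi_s(dy)\,ds\quad\text{uniformly in }t .$$

In particular $\int v^j\to0$ uniformly. The control $h^j=h+\dot v^j$ is matched by Lemma A.2. Put $Z^j=X^{h^j}-v^j$, $\tilde Z^j=Y^{h^j}-v^j$ and $G^j=\int g(h^j)$. The error in Lemma A.1 is

$$\varrho^j_t=\int_0^t\big(\phi(Z_s^j+v^j_s)-\phi^{\pi_s}(Z^j_s)\big)ds+\int_0^t\big(\Psi_s(Z^j+v^j)-\Psi_s(Z^j)\big)ds .$$

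It is bounded by a constant, and its second term tends to zero by (3).

The first term tends to zero when $Z^j$ is replaced by a fixed continuous path. It is also Lipschitz in that path, uniformly in $j$, so the convergence is uniform on compact subsets of $\mathcal C$. At each sample point the $Z^j$ lie in such a subset, since by (7) the paths $Z^j-\sigma W$ are uniformly Lipschitz. Hence $\mathbb E\sup_t|\varrho^j_t|\to0$.

The same argument applies to $\tilde\varrho^j$, because $u_t=h_t+\tilde\phi^{\pi_t}-\tilde\phi$. ∎

**Lemma A.4 (Continuation).** *Let $u,w\in\mathcal U$, with $w$ bounded. If $u+sw$ is matched for $s\in[0,1]$, then it is matched for all real $s$.*

*Proof.* Let $\mathcal B$ be the Banach space of bounded Borel functions $[0,T]\to\mathbb R^n$. For $(s,g)\in\mathbb R\times\mathcal B$, put $\kappa_t=\tilde\sigma^{-1}(sw_t(\tilde X^u_t)+g_t)$. The law of $(\tilde X^{u+sw+g},\tilde\theta)$ is that of $(\tilde X^u,\tilde\theta)$ weighted by the stochastic exponential of $\int\kappa\cdot d\tilde W$.

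This exponential is a sum of iterated Itô integrals. The $k$th is $k$-linear in $\kappa$ and has $L^2$ norm at most $(T\|\kappa\|_\infty^2)^{k/2}/\sqrt{k!}$. The exponential is therefore an everywhere convergent power series in $(s,g)$ with values in $L^2$. The same holds for the first model.

The variables $b_t(X^u)$ and $\tilde b_t(\tilde X^u)$ are bounded in $L^2$, uniformly in $t$. So the right side of (6), for the control $u+sw$, is a real-analytic map $\Gamma:\mathbb R\times\mathcal B\to\mathcal B$. Its derivative in $g$ satisfies $|(\partial_g\Gamma\,k)_t|\le C\int_0^t|k|$ and has spectral radius zero.

By the analytic implicit function theorem and uniqueness in (6), $s\mapsto g(u+sw)$ is real-analytic on $\mathbb R$. Hence so is $s\mapsto\mathbb Ef(X_t^{u+sw})-\mathbb Ef(Y_t^{u+sw})$, for bounded $f$. This function vanishes on $[0,1]$, and therefore everywhere. ∎

**Proof of Proposition 4.1.** The controls of Lemma A.3 form a convex set of bounded controls containing $0$. Every element of its linear span lies on a line through two of its points, and so is matched by Lemma A.4. The second difference in Definition 2.2 equals $4(\phi^\pi-\phi^{\pi'})$, where

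$$\pi=\tfrac14\delta_{z+y}+\tfrac14\delta_{z-y}+\tfrac12\delta_{-z},\qquad \pi'=\tfrac12\delta_z+\tfrac12\delta_{-z}.$$

Thus all step functions with values in the span of the constants and second differences are matched.

By Zorn's lemma, enlarge this span to a maximal linear space $\mathcal V$ of Lipschitz fields whose step functions are all matched. By (Closure) and maximality, $\mathcal V$ has property 2 of Definition 2.2. We verify property 3.

Let $w_1,w_2\in\mathcal V\cap C_b^\infty$, let $u$ be a step function with values in $\mathcal V$, and let $\lambda$ be a real step function. Put

$$p^j_t=\sqrt{2j}\,\big(\lambda_t\cos(jt)\,w_1+\sin(jt)\,w_2\big).$$

By (Closure), $u+p^j$ is matched for each $j$. Let $Z$ be either $X^{u+p^j}$ or $Y^{u+p^j}$, and put $m_t=\sup_{s\le t}\mathbb E(|X_s^{u+p^j}|+|Y_s^{u+p^j}|)$. By (6), $|g_t(u+p^j)|\le C(1+m_t)$.

For $F\in C_b^\infty$, Itô's formula reads $dF(Z)=\nabla F(Z)\,p^j(Z)\,dt+dN$. The integral over $[0,t]$ of a bounded deterministic function against $dN$ has $L^1$ norm at most $C(1+\int_0^tm)$. Write $\simeq$ for equality up to a term of $L^1$ norm at most $Cj^{-1/2}(1+\int_0^tm)$. Integration by parts on each interval where $\lambda$ is constant gives

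$$\int_0^tp^j_s(Z_s)\,ds\simeq2\int_0^t\Big[\big(\cos(js)\nabla w_2-\lambda_s\sin(js)\nabla w_1\big)\big(\lambda_s\cos(js)w_1+\sin(js)w_2\big)\Big](Z_s)\,ds .$$

The right side is $\int_0^t\lambda_s[w_1,w_2](Z_s)\,ds$ plus integrals containing a factor $\cos(2js)$ or $\sin(2js)$. A second integration by parts gains $j^{-1}$ and loses $j^{1/2}$, so these integrals are $\simeq0$.

Gronwall's lemma now bounds $m_T$ uniformly in $j$. By Lemma A.1, $u+\lambda[w_1,w_2]$ is matched, and maximality gives $[w_1,w_2]\in\mathcal V$.

Hence $\mathcal V\supseteq\mathfrak g(\phi)$, which is the space of all Lipschitz fields. Finally, every $u\in\mathcal U$ is the limit, in the sense of (Closure), of its averages over dyadic time intervals. ∎

## Appendix B. Proofs: separating the factor from the memory

We prove Proposition 4.2.

**Step 1: the diffusion matrix.** For $u(x)=-\Lambda x$,

$$X^u_t=e^{-\Lambda t}X_0+\int_0^te^{-\Lambda(t-s)}\big(b_s(X^u)\,ds+\sigma\,dW_s\big),$$

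and similarly for $Y^u$. By (5), (6) and Gronwall's lemma, $\mathbb E|X_t^u|$, $\mathbb E|Y_t^u|$ and $|g_t(u)|$ are bounded uniformly in $t$ and $\Lambda\ge0$. As $\Lambda\to\infty$, therefore, $\sqrt{2\Lambda}X_T^u\Rightarrow N(0,a)$ and $\sqrt{2\Lambda}Y_T^u\Rightarrow N(0,\tilde a)$. Hence $a=\tilde a$, and the diffusion term drops out of (8).

**Step 2: a distant subpopulation.** By (Closure), it suffices to prove $g(u)=g(0)$ a.e. when $u$ vanishes on some interval $[0,2t_0]$, with $0<2t_0<T$. Put $u^0=0$ and $u^1=u$.

Fix a unit vector $\mathbf e$, and a smooth $\chi:\mathbb R^n\to[0,1]$ equal to $1$ on the ball $B(\mathbf e,\frac13)$ and supported in $B(\mathbf e,\frac12)$. Put $\Lambda=12L(1+T)$. Take $D$ large, $0<\epsilon\le1/D$ and $0<\tau\le\min(t_0,1/D)$, and let $t_1=t_0+\tau$. Since $X^0_{t_0}$ has a density, there is $q$ with $\mathbb P(\mathbf e\cdot X_{t_0}^0>q)=\epsilon$. For $i=0,1$ define

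$$v^i_t(x)=\begin{cases}0,&t<t_0,\\[2pt] \tau^{-1}D\min\{1,\tau^{-1}(\mathbf e\cdot x-q)_+\}\,\mathbf e,&t_0\le t<t_1,\\[2pt] (1-\chi(x/D))\,u^i_t(x)-\Lambda\chi(x/D)\,(x-D\mathbf e),&t\ge t_1.\end{cases}$$

These controls lie in $\mathcal U$. For $t\ge t_1$ they satisfy $|v^i_t(x)|\le C(1+|x|)$. From here on, constants do not depend on $D$, $\epsilon$ or $\tau$.

Let $Z$ be any of the processes $X^{v^i},Y^{v^i}$. Put

$$J=\int_{t_0}^{t_1}v_t^i(Z_t)\,dt,\qquad \mathcal Z=\{\mathbf e\cdot Z_{t_0}>q\}.$$

Neither depends on $i$, and we mark them by tildes when $Z=Y^{v^i}$. Then $|J|\le D$ and $\mathbb P(\mathcal Z)=\epsilon$. As in (7),

$$\sup_t|g_t(v^i)|\le C\big(1+\mathbb E|J|+\mathbb E|\tilde J|\big),\qquad \sup_t|Z_t|\le C\Big(\Xi+|J|+\sup_t|g_t(v^i)|\Big).$$

For fixed $D$ these bounds are uniform in $\tau$. So the displacement on $[t_0,t_1]$ which is not due to the control tends to zero almost surely as $\tau\to0$. The control pushes only in the direction $\mathbf e$, and $\mathbf e\cdot Z_{t_0}\ne q$ almost surely. Thus, almost surely, $J=D\mathbf e\,\mathbf 1_{\mathcal Z}$ for all small $\tau$.

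Choose $\tau$ so that this identity holds in both models outside an event of probability at most $D^{-3}$. Then $\mathbb E|J|$ and $\mathbb E|\tilde J|$ are at most $2$, and

$$\sup_t|g_t(v^i)|\le C,\qquad \sup_t|Z_t|\le C(\Xi+|J|). \tag{9}$$

**Step 3: the two groups stay apart.** Let $\mathcal E$ be the event that the identity for $J$ holds in both models and that $\Xi\le c_0D$, where $c_0$ is a sufficiently small constant.

On $\mathcal E\setminus\mathcal Z$ we have $\sup_t|Z_t|<D/3$ by (9). Hence $v^i_t(Z_t)=u^i_t(Z_t)$ for a.e. $t$.

On $\mathcal E\cap\mathcal Z$, the bounds (9) and $\tau D\le1$ give $\sup_{t\le t_1}|Z_t|\le D+C\Xi\le2D$ and $|Z_{t_1}-D\mathbf e|\le C\Xi$. Until $Z$ leaves $B(D\mathbf e,D/3)$, the control is $-\Lambda(Z-D\mathbf e)$. By (5), the rest of the drift has modulus at most $C\Xi+2L(1+T)D$ up to that time. Variation of constants, with an integration by parts in the Brownian term, gives

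$$|Z_t-D\mathbf e|\le C\Xi+\frac{2L(1+T)D}{\Lambda}=C\Xi+\frac D6<\frac D3 .$$

So $Z$ remains in this ball throughout $[t_1,T]$.

Put $\kappa=D^{-2}+D^{-1}\mathbb E[\Xi^2;\,\Xi>c_0D]$. Then $\kappa D\to0$ as $D\to\infty$, and $\mathbb E[\Xi+D;\,\mathcal E^c]\le C\kappa$. We now choose $\epsilon=\sqrt{\kappa/D}$, so that

$$\epsilon D\to0,\qquad \kappa/\epsilon\to0,\qquad \mathbb P(\mathcal E^c)\le C\epsilon^2 .$$

**Step 4: the distant group determines the correction.** Apply (8) to $f(x)=\chi(x/D)x_k$, for $k\le n$. The gradient of $f$ is bounded uniformly in $D$. It equals the $k$th basis vector on $B(D\mathbf e,D/3)$ and vanishes on $B(0,D/3)$. For $t_1\le t<T$ we obtain

$$\mathbb E\big[b_t(X^{v^i});\,\mathcal E\cap\mathcal Z\big]=\mathbb E\big[\tilde b_t(Y^{v^i})+g_t(v^i);\,\mathcal E\cap\tilde{\mathcal Z}\big]+O(\kappa).$$

On $\mathcal E\cap\mathcal Z$ the paths $X^{v^0}$ and $X^{v^1}$ solve the same equation, so the left side does not depend on $i$.

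Put $\Delta=g(v^1)-g(v^0)$, which vanishes before $t_1$. On $\mathcal E\cap\tilde{\mathcal Z}$ the equations for $Y^{v^0}$ and $Y^{v^1}$ differ only by $\Delta$, whence $\sup_{s\le t}|Y_s^{v^1}-Y_s^{v^0}|\le C\int_0^t|\Delta|$. Subtract the two identities and divide by $\mathbb P(\mathcal E\cap\tilde{\mathcal Z})\ge\epsilon/2$. This gives

$$|\Delta_t|\le C\int_0^t|\Delta_s|\,ds+C\kappa/\epsilon .$$

Therefore $\sup_{t<T}|\Delta_t|\to0$ as $D\to\infty$.

**Step 5: removing the group.** The error $\int_0^t(v_s^i-u_s^i)(Z_s)\,ds$ vanishes on $\mathcal E\setminus\mathcal Z$ and is at most $C(\Xi+D)$ elsewhere. Its expected modulus is thus at most $C(\epsilon D+\kappa)$, which tends to zero. Lemma A.1 gives $\int g(v^i)\to\int g(u^i)$. With Step 4, this proves $\int g(u)=\int g(0)$. ∎

## Appendix C. Proofs: reading the memory

**Proof of Proposition 4.3.** *Step 1: removing the Brownian motion.* For $w\in\mathcal C_0$, let $z^{u,w}$ solve

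$$z_t=X_0+\int_0^t\big(b_s(z)+u_s(z_s)\big)ds+w_t .$$

For bounded continuous $f$, the function $U(w)=\mathbb Ef(z_T^{u,w})-\mathbb Ef(\tilde z_T^{u,w})$ is bounded and continuous. The hypothesis for the control $u+h$ says that $\mathbb EU(\sigma W+\int h)=0$ for every bounded $h$.

By the Cameron–Martin formula, $U(\sigma W)$ is orthogonal to the stochastic exponentials of bounded deterministic integrands. These are total in $L^2$, so $U(\sigma W)=0$ almost surely. By continuity and the full support of Wiener measure, $U(0)=0$. Hence $z_T^{u,0}\overset d=\tilde z_T^{u,0}$ for every $u\in\mathcal U$.

*Step 2: a sequence of tests.* Fix a $C^1$ path $x$, times $0<t_1<\dots<t_k<T$, and thresholds $r_0,\dots,r_k\in\mathbb R^n$. Put $V_0=X_0$, and $V_j=b_{t_j}(x)$ for $j\ge1$. Assume that no coordinate of $r_j$ is an atom of the corresponding coordinate of $V_j$ or $\tilde V_j$.

For small $\varepsilon$, take $u_t(z)=\dot x_t+p_t(z-x_t)$, where, coordinate by coordinate,

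$$p_t(\zeta)=\begin{cases}\varepsilon^{-2}(x_0-r_0),&0\le t<\varepsilon^2,\\[2pt] -r_j-\varepsilon^{-1},&t_j\le t<t_j+\varepsilon^2,\ \ 1\le j\le k,\\[2pt] \varepsilon^{-3}\big(\max\{-\varepsilon,\min\{2\zeta,\varepsilon\}\}-\zeta\big),&\text{otherwise.}\end{cases}$$

Call the first two kinds of interval *windows* and the others *holding phases*. With $z=z^{u,0}$, the path $\zeta=z-x$ solves $\dot\zeta=b_t(z)+p_t(\zeta)$.

Fix a sample point at which no coordinate of any $V_j-r_j$ vanishes. Constants may now depend on it. In a holding phase the control points towards zero outside $[-\varepsilon,\varepsilon]$, and the displacement caused by the windows is bounded. By Gronwall's lemma, $z$ is bounded and $|b_t(z)|\le K$, uniformly in $\varepsilon$.

The holding control equals $\varepsilon^{-3}\zeta$ for $|\zeta|\le\varepsilon/2$, and $\varepsilon^{-3}(\varepsilon\operatorname{sgn}\zeta-\zeta)$ otherwise. Two facts follow for small $\varepsilon$.

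(a) A coordinate which begins a holding phase with modulus at least $2K\varepsilon^3$ keeps its sign, and ends the phase at $\pm\varepsilon+O(\varepsilon^3)$ accordingly.

(b) We have $\zeta=O(\varepsilon)$ on $[\varepsilon,T]$. By (5), $b_t(z)=b_t(x)+O(\varepsilon)$ there.

Follow one coordinate. It ends the first window at $V_0-r_0+O(\varepsilon^2)$. If it enters window $j\ge1$ at $\varepsilon+O(\varepsilon^3)$, then by (b) and right-continuity it leaves at $\varepsilon^2(V_j-r_j+o(1))$. If it enters at $-\varepsilon+O(\varepsilon^3)$, it leaves at $-2\varepsilon+O(\varepsilon^2)$.

By (a), the coordinate is positive at time $T$, for all small $\varepsilon$, exactly when that coordinate of every $V_j-r_j$ is positive. With inequalities read coordinatewise, bounded convergence gives

$$\mathbb P(z_T^{u,0}>x_T)\longrightarrow\mathbb P(V_0>r_0,\dots,V_k>r_k)\qquad(\varepsilon\to0).$$

By Step 1 the left side is the same in both models. So $(V_0,\dots,V_k)$ has the same law in both. This extends to $t_1=0$ by right-continuity, and to all $x\in\mathcal C$ by (5). ∎

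**Proof of Lemma 4.4.** Let $[\cdot]$ denote rounding to $N^{-1}\mathbb Z^n$, and put $s_k=kT/N$. Define $z^N_0=[X_0]$ and

$$z^N_t=z^N_{s_k}+(t-s_k)\,[b_{s_k}(z^N)]+w_t-w_{s_k},\qquad s_k\le t\le s_{k+1}.$$

The map $s\mapsto b_s(z)$ is càdlàg, so (5) and Gronwall's lemma give $z^N\to z$ uniformly at each sample point.

The path $z^N$ is a deterministic function $x^{\mathbf v}$ of the record $\mathbf v=([X_0],[b_{s_0}(z^N)],\dots,[b_{s_{N-1}}(z^N)])$, which takes countably many values. Since $b$ is non-anticipative, induction on $k$ shows that the record equals a given $\mathbf v=(v_{-1},\dots,v_{N-1})$ exactly on the event

$$\big\{[X_0]=v_{-1},\ \ [b_{s_k}(x^{\mathbf v})]=v_k\text{ for all }0\le k<N\big\}.$$

The probability of this event is given by the law of the potential drift along $x^{\mathbf v}$. These laws therefore determine the law of $z^N$, and hence that of $z$. ∎

## Appendix D. Proof of Proposition 2.3

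We work in the complexification of $\mathfrak g=\mathfrak g(\phi)$. Let $\Omega$ be the set of $\omega$ such that $ve_\omega\in\mathfrak g$ for all $v\in\mathbb C^n$. It is closed and symmetric, and contains $0$.

If $\Omega=\mathbb R^n$, then $\phi$ is generating. Indeed, composing a Lipschitz field with coordinatewise triangle waves of growing period approximates it pointwise by periodic fields. Each of these is the limit of its Fejér means, and neither operation increases the Lipschitz constant.

The bracket of two modes is

$$[ve_\omega,v'e_{\omega'}]=i\big((\omega'\cdot v)\,v'-(\omega\cdot v')\,v\big)\,e_{\omega+\omega'} . \tag{10}$$

Take $v=v'$. For $\omega\ne\omega'$, the vectors $v$ with $(\omega'-\omega)\cdot v\ne0$ span $\mathbb C^n$. So $\Omega$ contains the sum of any two *distinct* elements. In particular, if $\Omega$ has an interior point, it contains a ball about zero and hence equals $\mathbb R^n$.

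**(i)** The space $\mathfrak g'=\{w':w\in\mathfrak g\}\subset L^\infty$ is weak-$*$ sequentially closed by property 2. Since $L^1$ is separable, it is weak-$*$ closed by the Krein–Šmulian theorem.

Let $\omega\ne0$ lie in the spectrum of $\phi'$. It then lies in the spectrum of $w'$, where $w=\phi(\cdot+y)-2\phi+\phi(\cdot-y)$ and $\cos\omega y\ne1$. Every $k\in L^1$ which annihilates $\mathfrak g'$ annihilates the translates of $w'$, and so annihilates $e_\omega$ by (W). By the Hahn–Banach theorem, $e_\omega\in\mathfrak g'$. Thus $\Omega$ contains the spectrum of $\phi'$.

If $\Omega$ has more than three elements, it is a group. To see this, given $\omega\in\Omega$, choose $\omega'\in\Omega\setminus\{0,\pm\omega\}$ and write $2\omega=(\omega+\omega')+(\omega-\omega')$. Since $\Omega$ is closed, in every case it either equals $\mathbb R$ or lies in a lattice $(2\pi/p)\mathbb Z$.

In the latter case the Fourier transform of $\phi'$ is supported on that lattice. It has order zero at each point, because $\phi'$ is bounded. It is therefore annihilated by $e^{ip\omega}-1$, and $\phi'$ has period $p$.

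Conversely, if $\phi'$ has period $p$, so have the second differences of $\phi$, and so has every element of $\mathfrak g$.

**(ii)** Put $\hat\psi(\omega)=\int e_{-\omega}\psi$. The field $w=\psi(\cdot+y)-2\psi+\psi(\cdot-y)$ and its translates lie in $\mathfrak g$. By Riemann sums, so does $k*w$ for $k\in C_c^\infty$.

Take $k=e_\omega\,\eta(\cdot/R)$, with $\eta\in C_c^\infty$ and $\eta(0)=1$, and let $R\to\infty$. The Lipschitz constants are at most $\operatorname{Lip}(k)\|w\|_{L^1}$, which stays bounded. The limit is $(2\cos(\omega\cdot y)-2)\hat\psi(\omega)e_\omega$. Hence $\hat\psi(\omega)e_\omega\in\mathfrak g$ for $\omega\ne0$.

Fix $\omega_*\ne0$ and a basis $\eta_1,\dots,\eta_n$ of vectors shorter than $\omega_*$. Let $\Delta(\psi,\omega_*)$ be the determinant of the $n$ coefficient vectors in (10) obtained from

$$\omega=\omega_*-\eta_k,\qquad\omega'=\omega_*+\eta_k,\qquad v=\hat\psi(\omega),\qquad v'=\hat\psi(\omega').$$

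It is continuous in $\omega_*$. If it is non-zero, then $2\omega_*$ is an interior point of $\Omega$, and $\phi$ is generating.

If $\psi$ is a non-zero gradient, then $\hat\psi(\omega)=s(\omega)\,\omega$, with a scalar $s$ which does not vanish near some $\omega_*\ne0$. The coefficient vectors are $2i\,s(\omega)s(\omega')(\omega\cdot\omega')\,\eta_k$, and they are independent for small $\eta_k$. This proves the first claim.

Keep $\omega_*$ and the $\eta_k$ of one such gradient. Then $\psi\mapsto\Delta(\psi,\omega_*)$ is a continuous polynomial which is not identically zero. It is therefore non-zero on an open dense set. ∎

## Appendix E. Proofs: one flow, and the Functional Setting

**Proof of Theorem 3.3.** Consider the map which computes $S$ from a given process and then solves the equation for $X$. By (4) it is a contraction for the norm $\sup_t\|\cdot\|_{L^2}$. The $L^2$-bounded solution is thus unique, and is a causal, shift-equivariant function of $h$, $\theta$ and the increments of $W$. The flow is a causal, equivariant function of $h$, and so is stationary and ergodic. If the two flows have different laws, the ergodic theorem makes their restrictions to $t\ge0$ mutually singular. Assume from now on that the laws agree.

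We first show that in each model the past of the flow determines the past of $h$. Put $m_t=\mathbb E[X_t\mid h]$, and let $b$ denote the drift without $h$. The centred process $\bar X=X-m$ solves

$$d\bar X_t=\big(b_t(m+\bar X)-\mathbb E[b_t(m+\bar X)\mid h]\big)dt+\sigma\,dW_t .$$

Let $\bar X^r$ solve this equation on $[-r,\infty)$, with $\bar X^r=0$ on $(-\infty,-r]$. The conditional expectation merely integrates out $(\theta,W)$. By Picard iteration, $\bar X_t^r$ is therefore a function of $(m_s)_{s\le t}$, $\theta$ and $W$.

Both processes are centred given $h$, so the conditional expectations drop out of the derivative of $d_t^2=\mathbb E|\bar X_t-\bar X_t^r|^2$. For $t>-r$,

$$\tfrac12(d_t^2)'\le-\gamma d_t^2+\ell\,d_t\int_0^\infty\|e^{Fs}B\|\,d_{t-s}\,ds .$$

Choose $\lambda>0$ with $\lambda+\ell\int_0^\infty e^{\lambda s}\|e^{Fs}B\|\,ds<\gamma$. Comparison gives $d_t\le Ce^{-\lambda(t+r)}$. Letting $r\to\infty$, we find that $\bar X_t$ is also a function of $(m_s)_{s\le t}$, $\theta$ and $W$. Hence

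$$\int_s^th=m_t-m_s-\int_s^t\mathbb E[b_v(X)\mid h]\,dv$$

is a function of the means up to time $t$.

Now condition on the flow up to time $-R$. By what precedes, this is the same as conditioning on the factor up to that time. For almost every past we obtain two equivalent models on $[-R,R]$, with private variable $(S_{-R},\theta)$ and its counterpart. They satisfy (3), by integration by parts, and their conditional second moments are finite. The first satisfies Assumption 1.1.

Theorem 3.1 equates the conditional laws of $\mu$, $X$ and the increments of $A$ on $[-R,R]$. Integrate over the past and let $R\to\infty$. ∎

**Proof of Theorem 3.4.** On path space put $Y=X-\int b(X)\,dt$. Under $P_h$ this is a Brownian motion with covariance $a$ and drift $h$, and $dP_h/dP_0$ is the Cameron–Martin density evaluated at $Y$. Moreover

$$X_t=\int_0^te^{\beta(t-s)}dY_s+Q_t,\qquad Q_t=\int_0^te^{\beta(t-s)}\psi_s(X)\,ds,\qquad |Q_t|\le C .$$

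Put $m_t(h)=\int_0^te^{\beta(t-s)}h_s\,ds$ and $R_t=\int_0^te^{\beta s}ae^{\beta s}\,ds$. For $\lambda\in\mathbb R^n$, put $k_s=ae^{\beta(t-s)}\lambda\,\mathbf 1_{s\le t}$. A change of measure gives

$$\log\mathbb E_he^{\lambda\cdot X_t}=\tfrac12\lambda\cdot R_t\lambda+\lambda\cdot m_t(h)+\log\mathbb E_{h+k}e^{\lambda\cdot Q_t}. \tag{11}$$

The last term is $O(|\lambda|)$, so any realisation of the flow determines $R$. It then determines $a=\dot R_0$ and $\beta a+a\beta=\ddot R_0$, and hence $\beta$. Thus $a=\tilde a$ and $\beta=\tilde\beta$.

For $h,h'\in L^2$ and $0<\eta\le1$, Hölder's inequality with exponent $1+\eta$ and the bound on $Q_t$ give

$$\log\mathbb E_{h'+k}e^{\lambda\cdot Q_t}\le\log\mathbb E_{h+k}e^{\lambda\cdot Q_t}+2\eta C|\lambda|+\frac{\|\sigma^{-1}(h-h')\|^2_{L^2}}{2\eta}.$$

Take $\eta=|\lambda|^{-1/2}$, and use also the inequality with $h$ and $h'$ exchanged. By (11), as $|\lambda|\to\infty$,

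$$\log\mathbb E_he^{\lambda\cdot X_t}-\log\mathbb E_{h'}e^{\lambda\cdot X_t}=\lambda\cdot m_t(h-h')+O(|\lambda|^{1/2}).$$

So a pair of flows determines the difference of their factors, by the same rule in both models. In particular each model maps factors to flows injectively.

As in Lemma A.2, for almost every $h$ there is $\tilde h$ with $\mu^h=\tilde\mu^{\tilde h}$. By the preceding paragraph, $g=\tilde h-h$ does not depend on $h$. Full support and continuity in $h$ then give $\mu^h=\tilde\mu^{h+g}$ for every $h\in L^2$. Injectivity gives $\tilde h\overset d=h+g$.

By the totality of the Cameron–Martin densities, $(X_t,Y)$ under $P_0$ has the same law as $(X_t,\tilde Y-\int g)$ under $\tilde P_g$, for each $t$. The first model has a strong solution, so $X=\Phi(Y)$ holds $P_0$-almost surely for some Borel map $\Phi$. Taking all rational $t$, we obtain $X=\Phi(\tilde Y-\int g)$ $\tilde P_g$-almost surely. Hence $P_0=\tilde P_g$, and uniqueness of the canonical decomposition gives $\psi=\tilde\psi+g$. ∎
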